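\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LJ}{\mathcal{L}_{n,J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\begin{center}\large\textbf{#1}\end{center}}
\newcommand{\st}[1]{\medskip\noindent\textbf{#1}}
\begin{document}
\title{Optimal Pruning of Max-Min Neural Network Operators for Multivariate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the order of approximation of the max-min neural network operators in $r\ge2$ variables can be improved by keeping only $N$ freely chosen neurons. The answer depends on the exponent $q$ in the tail $e^{-|y|^q}$ of the sigmoidal function, which the known estimates do not detect. For $q=1$, which includes the logistic and hyperbolic tangent functions, no choice of neurons beats the order $N^{-1/r}$ of a uniform grid. For $q>1$, $q\ne2$, we prove the lower bound $N^{-4/(3r)}$ and attain it in every even dimension for an explicit function. Among these tails, and for $r\ge3$, only the Gaussian one reaches the order $N^{-2/(r+1)}$ known for piecewise constants on free convex partitions.
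\end{abstract}

\head{1. Introduction and Preliminary}

A neural network operator is a feed forward network whose parameters are given by a formula. Its hidden neurons are indexed by vectors $k\in\mathbb Z^r$. The neuron $k$ stores the value of a function $h$ at the \emph{node} $x_k:=k/n$ and answers an input $y\in\mathbb R^r$ with $\rho_\mu(ny-k)$, where
\[
\rho_\mu(y):=\prod_{i=1}^r\varphi_\mu(y_i),\qquad \varphi_\mu(u):=\frac{\mu(u+1)-\mu(u-1)}2 .
\]
Here $\mu$ is a sigmoidal function, taken to be non-decreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$. The usual assumptions are:
\begin{enumerate}
\item[(a)] $\mu(-u)=1-\mu(u)$;
\item[(b)] $\mu\in C^2(\mathbb R)$ and $\mu''\le0$ on $[0,\infty)$;
\item[(c)] $\mu(-u)=O(u^{-\alpha})$ as $u\to+\infty$, with some $\alpha>0$.
\end{enumerate}

Bede et al.\ \cite{Bede} proposed replacing the sums and products of an approximation operator by maxima $\vee$ and minima $\wedge$. Multivariate max-product neural network operators were then studied by Costarelli and Vinti \cite{CV}. Aslan \cite{As} introduced the univariate max-min operators, and Aslan, De Marchi and Erb \cite{ADE} treated their Kantorovich form. Recently, Yadav, Singh and Dai \cite{YSD} constructed the multivariate max-min operators $\mathcal L_n$. For H\"older functions of order $\beta\le1$ they proved
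\[
\|\mathcal L_n(h)-h\|=O\big(n^{-\alpha\beta/(\alpha+\beta)}\big).\tag{1.1}
\]
Since then, Boccali and Vinti \cite{BV} have shown that the univariate max-product operators saturate at the order $1/n$. The network operators in all these papers use a full uniform grid. On the unit cube it has $N=(n+1)^r$ nodes, so (1.1) is never better than $N^{-1/r}$.

In several variables one may hope for more by adapting the nodes to $h$. Piecewise constants on $N$ freely chosen convex cells have the saturation order $N^{-2/(r+1)}$. This is due to Davydov \cite{Da}, after Kochurov \cite{Ko} in the plane; see also \cite{DKS}. Voronoi cells were optimized numerically for the same purpose in \cite{NL}. In a max-min network, however, the region governed by a neuron cannot be prescribed. It is determined by $\mu$ and by the other neurons, it need not be convex, and the output need not be constant on it. We ask how much of the gain survives.

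We use the following notation. Throughout, $r\ge2$, $\R:=[0,1]^r$ and $J_n^r:=\{0,\dots,n\}^r$. We write $\|\cdot\|$ for the supremum norm on $\R$, $\|\cdot\|_q$ for the $\ell_q$ norm, and $|\cdot|$ for the Euclidean norm or the Lebesgue measure. Also $\langle t\rangle^a:=|t|^a\operatorname{sgn}t$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $r,\mu,h$.

\st{Definition 1.1.} For $\emptyset\ne J\subset J_n^r$ and $h:\R\to[0,1]$, the pruned max-min operator is
\[
\LJ(h;y):=\bigvee_{k\in J}\big[h(x_k)\wedge w_k(y)\big],\qquad
w_k(y):=\frac{\rho_\mu(ny-k)}{\bigvee_{d\in J}\rho_\mu(ny-d)}.\tag{1.2}
\]
An index $k$ is \emph{active} at $y$ if it attains the first maximum in (1.2). The error of the best network with at most $N$ neurons is
\[
E_{n,N}(h):=\min\big\{\|\LJ(h)-h\|:\ J\subset J_n^r,\ 1\le\#J\le N\big\}.
\]

The choice $J=J_n^r$ gives $\mathcal L_n$. Since $n$ may be arbitrarily large compared with $N$, any $N$ rational points of $\R$ can serve as nodes.

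\st{Definition 1.2.} Let $\mu$ satisfy (a) and (b), let $\varphi_\mu>0$, and put $\psi:=-\log\varphi_\mu$, which is an even function. We say that $\mu$ is of \emph{type $1$} if $\psi$ is convex and $\psi(u)-\kappa u$ has a finite limit as $u\to+\infty$, for some $\kappa>0$. We say that $\mu$ is of \emph{type $q>1$} if, for some $\kappa>0$ and all $u\in\mathbb R$,
\[
\psi''(u)\asymp(1+|u|)^{q-2},\qquad u=\kappa\langle\psi'(u)\rangle^{\gamma}+O(1),\qquad\text{where }\gamma:=\frac1{q-1}.\tag{1.3}
\]

The logistic function is of type $1$, the function $(1+\operatorname{erf})/2$ is of type $2$, and every type occurs (Section 5). All of them satisfy (c) for every $\alpha$, so (1.1) is the same for all. Nevertheless, for
\[
h_*(y):=\frac1r\sum_{i=1}^r\sin^2\frac{\pi y_i}2
\]
and all $n$ that are large enough in terms of $N$, we shall obtain
\[
E_{n,N}(h_*)\asymp
\begin{cases}
N^{-1/r},& q=1,\\
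N^{-4/(3r)},& q>1,\ q\ne2,\ r\text{ even},\\
N^{-2/(r+1)},& q=2.
\end{cases}\tag{1.4}
\]
For odd $r$ in the middle case we do not determine the exponent, but we place it between $4/(3r+1)$ and $4/(3r)$. Our main results are the lower bounds in the first two cases. They hold for every smooth function that is non-degenerate at one point (Theorems 2.1 and 3.1).

It is convenient to take logarithms. Put
\[
\Psi(u):=\sum_{i=1}^r\psi(u_i),\qquad D(Y):=\bigwedge_{d\in J}\Psi(Y-d),\qquad \Delta_k(Y):=\Psi(Y-k)-D(Y).
\]
Then $\Delta_k\ge0$ and $w_k(y)=e^{-\Delta_k(ny)}$. For $q>1$, let $\chi$ be the inverse of $\psi'$, applied to vectors coordinatewise, and let
\[
b(u,v):=\psi(u-v)-\psi(u)+v\psi'(u)\qquad(u,v\in\mathbb R).
\]
For vectors we put $B(u,v):=\sum_ib(u_i,v_i)$.

\st{Lemma 1.3.} Let $\mu$ be of type $q$.
\begin{itemize}
\item[($A_1$)] $\Psi(u)=\kappa_1\|u\|_q^q+O\big((1+|u|)^{q-1}\big)$ for some $\kappa_1>0$.
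\item[($A_2$)] If $q>1$, then $\chi(\xi)=\kappa\langle\xi\rangle^\gamma+O(1)$ on $\mathbb R$. In particular, $1+|\chi(\xi)|\asymp(1+|\xi|)^\gamma$, and $\chi(\lambda\xi)=\lambda^\gamma\chi(\xi)+O(1)$ for $0<\lambda\le1$.
\item[($A_3$)] If $q>1$, then $b(u,v)\asymp v^2(1+|u|+|v|)^{q-2}$.
\end{itemize}

\noindent\textbf{Proof.} Part ($A_2$) restates the second condition in (1.3). That condition gives $\psi'(u)=\langle(u+O(1))/\kappa\rangle^{q-1}$, and integration gives ($A_1$). For $q=1$, ($A_1$) is immediate.

For ($A_3$), put $M=1+|u|+|v|$. By Taylor's formula,
\[
b(u,v)\asymp v^2\int_0^1(1-s)(1+|u-sv|)^{q-2}\,ds .
\]
If $|v|\le(1+|u|)/2$, then $1+|u-sv|\asymp M$ and we are done. Otherwise $|v|\asymp M$ and $|u/v|\le2$. The number $(1+|u-sv|)^{q-2}$ lies between $M^{q-2}$ and $|u-sv|^{q-2}$. It remains to note that $\int_0^1(1-s)|u/v-s|^{q-2}ds\asymp1$, because $q>1$. \qed

\medskip
Our lower bounds are local. Suppose that no first partial derivative of $h\in C^1(\R,[0,1])$ vanishes at an interior point $y^0$. Then $0<h(y^0)<1$. Let $U_1\subset U_2\subset U_3\subset\R$ be the closed balls about $y^0$ of radii $\delta_0,2\delta_0,3\delta_0$, with $\delta_0$ so small that
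\[
0<t_0\le h\le t_1<1\quad\text{and}\quad|\partial_ih|\ge c_0>0\quad(1\le i\le r)\qquad\text{on }U_3.\tag{1.5}
\]

\st{Lemma 1.4.} Assume (1.5), and let $\eps\ge\|\LJ(h)-h\|$.
\begin{itemize}
\item[($B_1$)] If $k\in J$, $x_k,z\in U_3$ and $w_k(z)\ge t_1$, then $h(x_k)\le h(z)+\eps$.
\item[($B_2$)] If $x_k\in U_2$ for some $k\in J$ and $n\ge C$, then $\eps\ge c/n$.
\end{itemize}

\noindent\textbf{Proof.} For ($B_1$), the $k$-th term of (1.2) at $z$ equals $h(x_k)$. For ($B_2$), fix $a>0$ with $\varphi_\mu(a)\ge t_1\varphi_\mu(0)$. Since $\rho_\mu\le\rho_\mu(0)$, both points $z=x_k\pm ae_1/n$ have $w_k(z)\ge t_1$. At one of them $h(z)\le h(x_k)-c_0a/n$, and ($B_1$) applies. \qed

\head{2. Lower bound for pruned max-min operators with exponential tails}

In this section, we show that adapting the nodes cannot improve the order when $\mu$ is of type $1$.

\st{Theorem 2.1.} Let $\mu$ be of type $1$. Let $h\in C^1(\R,[0,1])$ have an interior point $y^0$ at which no first partial derivative vanishes. Then there are $c>0$ and $n_0$ such that
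\[
E_{n,N}(h)\ge cN^{-1/r}\qquad\text{for all }n\ge n_0\text{ and }N\ge1 .
\]

The proof rests on the following lemma. It says that, at grid points, the kernels omit whole intervals of values, whatever $n$ and $J$ may be.

\st{Lemma 2.2.} If $\mu$ is of type $1$, there is a closed countable set $Z\subset\mathbb R$ containing $0$ such that $\Delta_k(Y)\in Z$ for all $J$, all $k\in J$ and all $Y\in\mathbb Z^r$.

\smallskip\noindent\textbf{Proof.} The sequence $\psi(0),\psi(1),\dots$ converges in $\mathbb R/\kappa\mathbb Z$, so its closure $A$ there is compact and countable. The same is true of the sum of $r$ copies of $A-A$. Let $Z$ be the preimage of this sum in $\mathbb R$. It contains $\Psi(a)-\Psi(a')$ for all $a,a'\in\mathbb Z^r$. \qed

\st{Proof of Theorem 2.1.} After moving $y^0$ slightly, we may assume that $\tau_0:=-\log h(y^0)\notin Z$. Choose $\eta>0$ with $[\tau_0-\eta,\tau_0+\eta]\cap Z=\emptyset$. Choose the balls in (1.5) so that $|\log h+\tau_0|\le\eta/2$ on $U_3$.

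Let $\#J\le N$, $L:=\LJ(h)$ and $\eps:=\|L-h\|$. Since $N\ge1$, we may assume that $\eps$ is smaller than any fixed constant. In particular,
\[
e^{-\tau_0-\eta}<L<e^{-\tau_0+\eta}\qquad\text{on }U_3.
\]
Let $Y\in\mathbb Z^r$ with $Y/n\in U_3$. Each $d\in J$ is either \emph{on} at $Y$, meaning $\Delta_d(Y)<\tau_0-\eta$, or \emph{off} at $Y$, meaning $\Delta_d(Y)>\tau_0+\eta$. In the first case $w_d(Y/n)>L(Y/n)$, and in the second $w_d(Y/n)<L(Y/n)$. Hence
\[
L(Y/n)=\bigvee\{h(x_d):\ d\text{ is on at }Y\}.\tag{2.1}
\]

Now let $Y/n\in U_1$, and let $k$ attain the maximum in (2.1). We claim that
\[
|k_i-Y_i|\le C(n\eps+1)\qquad(1\le i\le r).\tag{2.2}
\]
By Definition 1.2, $\psi$ is $\kappa$-Lipschitz, and there is an integer $j_0\ge0$ such that $\psi(j+s)\ge\psi(j)+\kappa s-\eta$ for $j\ge j_0$ and $s\ge0$. Fix $i$, put
\[
S:=(|k_i-Y_i|-j_0)\wedge\lfloor n\delta_0\rfloor,
\]
and suppose that $S\ge1$. We walk towards $k$ through the points $Y^s:=Y+s\operatorname{sgn}(k_i-Y_i)e_i$, $s=0,\dots,S$. The function
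\[
G(s):=D(Y^s)-D(Y)+\kappa s
\]
vanishes at $0$ and is non-decreasing, by the Lipschitz property. Moreover,
\[
0\le\Delta_k(Y^s)\le\Psi(Y-k)-\kappa s+\eta-D(Y^s)=\Delta_k(Y)+\eta-G(s)<\tau_0-G(s).
\]
Thus $G(S)<\tau_0$. Also $k$ is never off during the walk, so it stays on, and $L(Y^S/n)\ge L(Y/n)$.

Suppose that $L(Y^{s+1}/n)>L(Y^s/n)$. By (2.1), some $d$ is off at $Y^s$ and on at $Y^{s+1}$. Then
\[
2\eta<\Delta_d(Y^s)-\Delta_d(Y^{s+1})\le\kappa+D(Y^{s+1})-D(Y^s)=G(s+1)-G(s).
\]
So $L$ increases at no more than $\tau_0/(2\eta)$ steps, each time by at most $2\eps+C/n$. Together with (1.5), this gives
\[
c_0S/n\le|h(Y^S/n)-h(Y/n)|\le C(\eps+1/n).
\]
For small $\eps$ and large $n$ it follows that $S<\lfloor n\delta_0\rfloor$, and (2.2) is proved.

By (2.2) some node lies in $U_2$, so $\eps\ge c/n$ by ($B_2$). By (2.2) again, the balls of radius $C\eps$ about the nodes cover $U_1$. Therefore $N\eps^r\ge c$. \qed

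\head{3. Lower bounds for pruned max-min operators with lighter tails}

In this section, we treat the types $q>1$.

\st{Theorem 3.1.} Let $\mu$ be of type $q>1$. Let $h\in C^2(\R,[0,1])$ have an interior point at which no first partial derivative vanishes and the Hessian is positive definite. Then there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $N\ge1$:
\begin{itemize}
\item[(i)] $E_{n,N}(h)\ge cN^{-2/(r+1)}$;
\item[(ii)] $E_{n,N}(h)\ge cN^{-4/(3r)}$ if $q>2$, and also if $1<q<2$ and $N\le n^{r/2}$.
\end{itemize}

\smallskip
We shall bound the volume of the set on which one neuron is active. For (i) we show that it lies in a thin plate, as a convex cell does in \cite{Da}. For (ii) we pass to the coordinates $\xi=\nabla\Psi(ny-k)$. There the set behaves like a convex one, while the plate becomes curved unless $q=2$.

Two lemmas are needed. The first is a rough form of the convexity in gradient coordinates that is familiar from optimal transport \cite{Lo}. The second is an elementary sublevel set estimate in the spirit of \cite{Ca}. A \emph{dyadic interval} is either $[-1,1]$, of size $T=1$, or $\pm[T,2T]$, of size $T\in\{1,2,4,\dots\}$. A \emph{dyadic box} is a product of $r$ dyadic intervals.

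\st{Lemma 3.2.} Let $\mu$ be of type $q>1$. There is $\lambda_0\in(0,1)$ with the following property. Let $k\in J$, and let $u^j\in\mathbb R^r$ be finitely many vectors with $\Delta_k(k+u^j)\le\tau$. Suppose that the points $\xi^j=\nabla\Psi(u^j)$ lie in one dyadic box. If $\xi$ is a convex combination of the $\xi^j$, $0<\lambda\le\lambda_0$ and $u'=\chi(\lambda\xi)$, then
\[
\Psi(u')-\Psi(u'-v)\le\lambda\tau-\tfrac12B(u',v)\qquad\text{whenever }k+v\in J.\tag{3.1}
\]
In particular, $\Delta_k(k+u')\le\lambda\tau$.

\smallskip\noindent\textbf{Proof.} We have $1+|\xi_i|\asymp1+|\xi_i^j|$. So ($A_2$) gives
\[
c\lambda^\gamma(1+|u^j_i|)\le1+|u'_i|\le C(1+|u^j_i|),
\]
with constants independent of $\lambda\in(0,1]$. By ($A_3$), $B(u',v)\ge c\lambda^\theta B(u^j,v)$, where $\theta=0\vee\frac{q-2}{q-1}<1$. Hence, if $\lambda_0$ is small,
\[
\lambda B(u^j,v)\le\tfrac12B(u',v)\qquad\text{for all }j\text{ and }v.
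\]
If $k+v\in J$, the hypothesis gives
\[
v\cdot\xi^j-B(u^j,v)=\Psi(u^j)-\Psi(u^j-v)\le\tau .
\]
Thus $\lambda v\cdot\xi^j\le\lambda\tau+\frac12B(u',v)$ for every $j$, and the same bound holds for $\lambda v\cdot\xi$. The left side of (3.1) equals $\lambda v\cdot\xi-B(u',v)$, so (3.1) follows. \qed

\st{Lemma 3.3.} Let $f(\zeta)=\sum_if_i(\zeta_i)$ on a box in $\mathbb R^r$, where $f_i\in C^2$ and $|f_i''|\ge a_i>0$. Let $\Sigma$ be a compact subset of the box with $|f|\le M$ on its convex hull. Then
\[
|\Sigma|\le C\,M^{r/2}(a_1\cdots a_r)^{-1/2},
\]
where $C$ depends only on $r$.

\smallskip\noindent\textbf{Proof.} We may assume that $|\Sigma|>0$. Write a simplex of largest volume with vertices in $\Sigma$ as $\zeta^0+AP$, where $P$ is the standard simplex and $A$ is a matrix. By maximality and Cramer's rule, $\Sigma\subset\zeta^0+A[-1,1]^r$. Hence $|\Sigma|\le2^r|\det A|$.

Fix a smooth probability density $\phi$ with compact support in the interior of $P$, and put
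\[
H:=\int\phi(t)\,(\nabla^2f)(\zeta^0+At)\,dt .
\]
This matrix is diagonal, and $|H_{ii}|\ge a_i$ because $f_i''$ has constant sign. Two integrations by parts give
\[
A^{T}HA=\int f(\zeta^0+At)\,\nabla^2\phi(t)\,dt,
\]
whose entries are at most $CM$ in absolute value. Taking determinants, we get $(\det A)^2a_1\cdots a_r\le CM^r$. \qed

\st{Proof of Theorem 3.1.} Choose the balls in (1.5) so that also $\nabla^2h\ge c_0I$ on $U_3$. Let $\#J\le N$ and $L:=\LJ(h)$. Put $\eps:=\|L-h\|$, except in the proof of (ii) for $q<2$, where we put
\[
\eps:=\|L-h\|\vee n^{-2q/(q+2)}.\tag{3.2}
\]
As before, we may assume that $\eps$ is small. If $k$ is active at $y\in U_3$, then $h(x_k)\wedge w_k(y)\ge h(y)-\eps\ge t_0/2$. Hence
\[
h(x_k)\ge h(y)-\eps,\qquad\Delta_k(ny)\le\tau:=\log(2/t_0).\tag{3.3}
\]
Fix $\lambda\in(0,\lambda_0]$ with $e^{-\lambda\tau}\ge t_1$. Let $S_k$ be the compact set of points of $U_1$ at which $k$ is active. The sets $S_k$ cover $U_1$.

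\smallskip
\emph{Step 1. If $\eps$ is small, $n$ is large and $S_k\ne\emptyset$, then $x_k\in U_2$.} Otherwise there is a sequence of networks with $n\to\infty$ and $\eps\to0$, each having a node outside $U_2$ that is active at a point of $U_1$. Along a subsequence, these nodes tend to $x$, these points tend to $y\in U_1$ with $y\ne x$, and the node sets tend to a compact set $X$ in the Hausdorff metric.

By ($A_1$), if $z_n\to z$ and $\Delta_{d_n}(nz_n)\le\tau$, then every limit point of $d_n/n$ is an $\ell_q$-nearest point of $X$ to $z$. In particular, $x$ is a nearest point to $y$. Let $z\in U_3$ lie on the open segment from $x$ to $y$. Since the $\ell_q$ norm is strictly convex, $x$ is the only nearest point to $z$.

The value $L(z)$ is at least the value of $h$ at a node whose kernel equals $1$ at $z$. It is at most the value of $h$ at a node active at $z$. Both nodes tend to $x$, so $h(z)=h(x)$. Thus $h$ is constant on a segment in $U_3$, which contradicts $\nabla^2h\ge c_0I$.

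It now follows from ($B_2$) that $n\eps\ge c$.

\smallskip
\emph{Step 2. Proof of} (i). Let $y\in S_k$, and put $\vartheta:=\lambda^\gamma\in(0,1)$ and
\[
z:=x_k+\frac1n\chi\big(\lambda\nabla\Psi(ny-k)\big)=x_k+\vartheta(y-x_k)+O(1/n).
\]
The last equality is ($A_2$), and it shows that $z\in U_3$. Lemma 3.2, with a single vector, gives $w_k(z)\ge t_1$. By ($B_1$) and the strong convexity of $h$,
\[
h(x_k)-\eps\le h(z)\le(1-\vartheta)h(x_k)+\vartheta h(y)-\tfrac{c_0}2\vartheta(1-\vartheta)|y-x_k|^2+C/n .
\]
Combining this with (3.3) and $1/n\le C\eps$, we obtain
\[
|y-x_k|\le C\sqrt\eps,\qquad|h(y)-h(x_k)|\le C\eps\qquad(y\in S_k).\tag{3.4}
\]
With $p:=\nabla h(x_k)$, Taylor's formula gives $|p\cdot(y-x_k)|\le C\eps$ on $S_k$. Hence $|S_k|\le C\eps^{(r+1)/2}$. Summing over $k$ proves (i).

\smallskip
\emph{Step 3. A constraint on convex combinations.} Let $q\ne2$. Fix $k$ with $S_k\neq\emptyset$ and a dyadic box $Q$, and put
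\[
S_{k,Q}:=\{y\in S_k:\nabla\Psi(ny-k)\in Q\},\qquad\Xi:=\{\nabla\Psi(ny-k):y\in S_{k,Q}\}.
\]
We claim that
\[
\Big|\sum_{i=1}^rp_i\langle\xi_i\rangle^\gamma\Big|\le Cn\eps\qquad\text{for every $\xi$ in the convex hull of }\Xi.\tag{3.5}
\]
Put $u'=\chi(\lambda\xi)$ and $z=x_k+u'/n$. Since $\chi$ is odd and increasing, (3.4) gives $|u'|\le Cn\sqrt\eps$. So $z\in U_3$, and Lemma 3.2 and ($B_1$) give $h(z)\ge h(x_k)-\eps$.

For the opposite bound, let $d=k+v$ be active at $z$. By (3.3), $\Psi(u'-v)-\Psi(u')\le\tau$. Adding (3.1), we get $B(u',v)\le4\tau$. If $q>2$, then ($A_3$) gives $|v|\le C\le Cn\eps$. If $q<2$, then ($A_3$) gives $v_i^2\le C(1+|u_i'|+|v_i|)^{2-q}$, and so
\[
|v|\le C(1+|u'|)^{1-q/2}\le C(n\sqrt\eps)^{1-q/2}\le Cn\eps,
\]
where the last inequality uses (3.2). In both cases,
\[
h(z)\le h(x_d)+\eps\le h(x_k)+C\eps .
\]
Thus $|h(z)-h(x_k)|\le C\eps$, and Taylor's formula yields $|p\cdot u'|\le Cn\eps$. Since $u'_i=\kappa\lambda^\gamma\langle\xi_i\rangle^\gamma+O(1)$ and $n\eps\ge c$, (3.5) follows.

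\smallskip
\emph{Step 4. Proof of} (ii). Let $T_1,\dots,T_r$ be the sizes of the sides of $Q$, and let $\Sigma$ be the image of $\Xi$ under $\zeta_i=\xi_i/T_i$. Put
\[
f_i(\zeta_i):=\begin{cases}\zeta_i^2,&\text{if the $i$-th side of $Q$ is }[-1,1],\\ p_iT_i^\gamma\langle\zeta_i\rangle^\gamma,&\text{otherwise}.\end{cases}
\]
The function $f=\sum_i f_i$ differs from the sum in (3.5) by $O(1)$, so $|f|\le Cn\eps$ on the convex hull of $\Sigma$. Since $\gamma\ne1$ and $|p_i|\ge c_0$, we have $|f_i''|\ge cT_i^\gamma$. By Lemma 3.3,
\[
|\Sigma|\le C(n\eps)^{r/2}\prod_iT_i^{-\gamma/2}.
\]
We return to $y$ through $ny_i=k_i+\chi(T_i\zeta_i)$. By (1.3) and ($A_2$),
\[
n\frac{dy_i}{d\zeta_i}=\frac{T_i}{\psi''(\chi(T_i\zeta_i))}\asymp T_i^{1-\gamma(q-2)}=T_i^\gamma .
\]
Therefore
\[
|S_{k,Q}|\le Cn^{-r}(n\eps)^{r/2}\prod_iT_i^{\gamma/2}.
\]
By (3.4), $S_{k,Q}$ is empty unless $T_i^\gamma\le Cn\sqrt\eps$ for all $i$. The sum over $Q$ is thus bounded by a product of $r$ geometric series, and
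\[
|S_k|\le Cn^{-r}(n\eps)^{r/2}(n\sqrt\eps)^{r/2}=C\eps^{3r/4}.
\]
Summing over $k$ gives $\eps\ge cN^{-4/(3r)}$, which is (ii) for $q>2$. If $1<q<2$ and $N\le n^{r/2}$, then $\eps\ge cn^{-2/3}>n^{-2q/(q+2)}$ for large $n$. So the maximum in (3.2) is $\|L-h\|$, and (ii) follows again. \qed

\head{4. Rate of approximation attained by pruned max-min operators}

In this section, we construct networks that match the lower bounds.

\st{Theorem 4.1.} Let $\mu$ be of type $q\ge1$. For every $N\ge1$ and all sufficiently large $n$, depending on $N$, the following hold.
\begin{itemize}
\item[(i)] If $h:\R\to[0,1]$ is Lipschitz, then $E_{n,N}(h)\le CN^{-1/r}$.
\item[(ii)] If $q>1$, then $E_{n,N}(h_*)\le CN^{-2/\lceil3r/2\rceil}$.
\item[(iii)] If $q=2$, $h\in C^2(\R,[0,1])$ and $\partial_ih=0$ on the faces $y_i\in\{0,1\}$ for every $i$, then $E_{n,N}(h)\le CN^{-2/(r+1)}$. Here $n\ge N^2$ suffices.
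\end{itemize}

\smallskip
We first reduce the theorem to a statement about nearest points. For a finite non-empty set $X\subset\R$ and $\sigma\ge0$, let $e(h,X,\sigma)$ be the maximum of $|h(x)-h(y)|$ over all $x\in X$ and $y\in\R$ such that
\[
\|y-x\|_q^q\le\|y-x'\|_q^q+\sigma\qquad\text{for all }x'\in X.\tag{4.1}
\]

\st{Lemma 4.2.} If $h:\R\to[0,1]$ is Lipschitz, $\#X\le N$ and $n\ge2$, then
\[
E_{n,N}(h)\le e\Big(h,X,\frac{C\log n}n\Big)+\frac Cn .
\]
In particular, $\limsup_{n\to\infty}E_{n,N}(h)\le e(h,X,0)$.

\smallskip\noindent\textbf{Proof.} Take $J=\{\lfloor nx\rfloor:x\in X\}$, rounding coordinatewise. For $k=\lfloor nx\rfloor$, ($A_1$) gives
\[
\Psi(ny-k)=\kappa_1n^q\|y-x\|_q^q+O(n^{q-1}).
\]
So if $w_k(y)\ge1/n$, then (4.1) holds with $\sigma=C(\log n)/n$, and $|h(x_k)-h(y)|\le e(h,X,\sigma)+C/n$. One of these indices has $w_k(y)=1$, and the remaining indices contribute at most $1/n$ to (1.2). This proves the inequality. By compactness, $e(h,X,\sigma)\to e(h,X,0)$ as $\sigma\to0$. \qed

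\st{Proof of Theorem 4.1.} Since $E_{n,N}\le1$, we may assume that $N$ is large. For (i), apply Lemma 4.2 to a uniform grid.

\smallskip
For (ii), we begin in the plane. Put $H(t)=\sin^2(\pi t/2)$ and $f(y)=H(y_1)+H(y_2)$. Let $g$ be the inverse of $s\mapsto\int_{1/2}^sH'(t)^{1-q}dt$, continued by the constants $0$ and $1$ if this integral is bounded. Then $g\in C^1(\mathbb R)$ is concave on $[0,\infty)$, and
\[
g'=H'(g)^{q-1},\qquad g(-t)=1-g(t).
\]
Let $1/\delta\ge2$ be an integer. Consider the four sides of $[0,1]^2$ and the curves
\[
\Gamma_a(t):=\big(g(t+a),g(t-a)\big),\quad -\infty\le t\le\infty,\qquad g(a)\in\{\delta,2\delta,\dots,1-\delta\}.
\]
These are $O(1/\delta)$ curves. Each has length at most $2$ and ends at corners of the square, where $\nabla f=0$.

Every interior point $y=(g(s_1),g(s_2))$ is within $2\delta$ of one of them. By symmetry we may assume that $s_1\ge|s_2|$, so that $a:=(s_1-s_2)/2\in[0,s_1]$. If $g(a)>1-\delta$, then $y$ is within $\delta$ of a side. Otherwise one of our curves $\Gamma_{a'}$ has $a'\ge a$ and $g(a')\le g(a)+\delta$. It passes through $(g(s_1+2(a'-a)),y_2)$, and by concavity
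\[
0\le g(s_1+2(a'-a))-g(s_1)\le2\big(g(a')-g(a)\big)\le2\delta .
\]

Divide each curve into $O(\delta^{-2})$ arcs of length at most $\delta^2$, and let $X_2$ be the set of their endpoints. Then $\#X_2\le C\delta^{-3}$. Let $x\in X_2$ be $\ell_q$-nearest to $y\in[0,1]^2$, so that $|y-x|\le C\delta$. We claim that
\[
(y-x^*)\cdot\nabla f(x^*)=0\qquad\text{for some }x^*\text{ with }|x^*-x|\le\delta^2.\tag{4.2}
\]
If $x$ is a corner, take $x^*=x$. Otherwise $x$ is the common endpoint of two consecutive arcs of one curve, and their other endpoints are no closer to $y$. So the $\ell_q$ distance to $y$ attains its minimum over these two arcs at an interior parameter value. Let $x^*$ be the corresponding point and $u=y-x^*$. On a curve $\Gamma_a$, differentiation gives
\[
\langle u_1H'(x_1^*)\rangle^{q-1}+\langle u_2H'(x_2^*)\rangle^{q-1}=0,
\]
which is equivalent to $u\cdot\nabla f(x^*)=0$. On a side, $u$ is normal to the side and $\nabla f(x^*)$ is parallel to it. This proves (4.2), and Taylor's formula gives $|f(x)-f(y)|\le C\delta^2$.

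Now take $X=X_2^m$ if $r=2m$, and $X=X_2^m\times\{0,\delta^2,2\delta^2,\dots,1\}$ if $r=2m+1$. An $\ell_q$-nearest point of a product is nearest in each factor. Hence
\[
e(h_*,X,0)\le C\delta^2,\qquad\#X\le C\delta^{-\lceil3r/2\rceil},
\]
and Lemma 4.2 gives (ii).

\smallskip
For (iii), we place the nodes on gradient lines, bent so that each line ends on another one. Let $F=\nabla h/K$, with $K$ so large that $|F|\le1$ and $F$ is $\frac12$-Lipschitz. The field $F$ is tangent to the faces of $\R$, so its flow $\Phi_t$ preserves $\R$ for all real $t$. By Gronwall's inequality,
\[
|\Phi_ta-\Phi_ta'|\le e^{|t|/2}|a-a'|,\qquad|F(\Phi_ta)-F(a)|\le(e^{|t|/2}-1)|F(a)|.\tag{4.3}
\]
In particular, $|\Phi_1a-a|\ge|F(a)|/2$.

Let $0<\delta<1$. Choose a maximal family of points $a_j\in\R$ whose arcs $\{\Phi_ta_j:|t|\le1\}$ have mutual distances at least $\delta$. Put $g_j:=|F(a_j)|\vee\delta$. The open $\delta/2$-neighbourhoods of the arcs are disjoint, and the $j$-th has volume at least $cg_j\delta^{r-1}$. Hence
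\[
\sum_jg_j\le C\delta^{1-r}.\tag{4.4}
\]
By maximality and (4.3), every point of $\R$ is within $2\delta$ of some $\Phi_ta_j$ with $|t|\le2$. Put $m_j:=\lceil g_j/\delta^2\rceil\le2g_j/\delta^2$, and call the points $\Phi_{l/m_j}a_j$, with $l\in\mathbb Z$ and $|l|\le2m_j$, \emph{core points}. Consecutive core points are at most $3\delta^2$ apart. So every point of $\R$ is within $5\delta$ of a core point.

Choose core points $b_j^\pm$ within $5\delta$ of $\Phi_{\pm3}a_j$, and define curves in $\R$ by
\[
\Gamma_j(t):=\begin{cases}\Phi_ta_j,&|t|\le2,\\(3-|t|)\,\Phi_ta_j+(|t|-2)\,\Phi_{t\mp3}b_j^\pm,&2\le\pm t\le3.\end{cases}
\]
By (4.3), $|\Gamma_j'-F(\Gamma_j)|\le C\delta$ and $|\Gamma_j'|\le Cg_j$ for $t\ne\pm2$. Let $X$ be the set of all points $\Gamma_j(l/m_j)$ with $|l|\le3m_j$. By (4.4), $\#X\le C\delta^{-r-1}$.

The ends $\Gamma_j(\pm3)=b_j^\pm$ are core points. So every $x\in X$ equals $\Gamma_j(l/m_j)$ for some $j$ and some $|l|<3m_j$. It therefore has two neighbours $x^\pm\in X$ with
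\[
x^\pm-x=\pm m_j^{-1}\big(F(x)+O(\delta)\big),\qquad|x^\pm-x|\le C\delta^2 .
\]
Suppose that (4.1) holds with $\sigma=\delta^4$. Then $|y-x|\le C\delta$, and the choices $x'=x^\pm$ give
\[
2(y-x)\cdot(x^\pm-x)\le|x^\pm-x|^2+\delta^4\le C\delta^4 .
\]
As $m_j\le2\delta^{-2}$, it follows that $|(y-x)\cdot F(x)|\le C\delta^2$. By Taylor's formula, $e(h,X,\delta^4)\le C\delta^2$.

Finally, choose $\delta\asymp N^{-1/(r+1)}$ so that $\#X\le N$. For $n\ge N^2$ and large $N$ we have $C(\log n)/n\le\delta^4$, and Lemma 4.2 gives (iii). \qed

\st{Corollary 4.3.} Let $\mu$ be of type $q$. For every $N$ and all sufficiently large $n$, the estimates (1.4) hold. If $q>1$, $q\ne2$ and $r$ is odd, then
\[
cN^{-4/(3r)}\le E_{n,N}(h_*)\le CN^{-4/(3r+1)} .
\]
Indeed, $h_*$ satisfies the hypotheses of Theorems 2.1 and 3.1 at $(\frac14,\dots,\frac14)$, as well as the boundary condition of Theorem 4.1(iii).

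\st{Remark 4.4.} The boundary condition can be dropped if the error is measured on a compact subset of the interior of $\R$. One applies the construction to $h$ times a smooth cutoff that equals $1$ near this subset. This suffices because, for large $N$, only nodes within $C\delta$ of $y$ have $w_k(y)\ge1/n$.

\head{5. Examples}

In this section, we determine the type of some sigmoidal functions. For $\mu(u)=(1+e^{-\kappa u})^{-1}$ we have
\[
\varphi_\mu(u)=\frac{\sinh\kappa}{2(\cosh\kappa u+\cosh\kappa)} .
\]
Thus $\psi$ is the logarithm of a sum of exponentials with positive coefficients, which is convex, and $\mu$ is of type $1$. The cases $\kappa=1$ and $\kappa=2$ are the logistic and hyperbolic tangent activations. In particular, Theorem 2.1 applies to the example computed in \cite{YSD}, which is $h(y)=(y_1^2+y_2^2)/2$ with the logistic activation.

Next, for $q\ge1$, let
\[
\mu_q(u):=\int_{-\infty}^ue^{-V(t)}dt\Big/\int_{-\infty}^\infty e^{-V(t)}dt,\qquad V(t):=(1+t^2)^{q/2}.
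\]
This function satisfies (a), (b) and (c), and $\mu_2=(1+\operatorname{erf})/2$. We show that $\mu_q$ is of type $q$. Let $\mathbb E$ and $\operatorname{Var}$ refer to the probability density $e^{-V}/I$ on $[u_-,u_+]:=[u-1,u+1]$. Differentiation gives $\psi'(u)=\mathbb EV'$ and
\[
\psi''(u)=\mathbb EV''-\operatorname{Var}V'
=\frac{e^{-V(u_+)}\big(V'(u_+)-\mathbb EV'\big)+e^{-V(u_-)}\big(\mathbb EV'-V'(u_-)\big)}I .
\]
Since $V'$ is strictly increasing, $\psi''>0$ everywhere. If $q=1$, then $V(t)-t\to0$ as $t\to+\infty$. So $e^u\varphi_\mu(u)$ has a positive finite limit, and $\mu_1$ is of type $1$.

Let $q>1$. Then $\psi'(u)=V'(t)$ for some $t\in[u_-,u_+]$, and $\langle V'(t)/q\rangle^\gamma=t+O(1)$. This gives the second condition in (1.3). For large $u$ we have $V''\asymp u^{q-2}$ on $[u_-,u_+]$. Since $V$ is convex, $t-u_-$ is stochastically dominated by an exponential variable of rate $V'(u_-)$. Hence
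\[
\operatorname{Var}V'\le Cu^{2q-4}\,\mathbb E(t-u_-)^2\le Cu^{2q-4}\,V'(u_-)^{-2}\le Cu^{-2}.
\]
Thus $\psi''(u)\asymp u^{q-2}$ for large $u$. As $\psi''$ is even, positive and continuous, the first condition in (1.3) follows.

Table 1 restates Corollary 4.3 in terms of the size of the network.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Order of the least number of neurons needed to approximate $h_*$ within $\eps$, for large $n$.}
\begin{tabular}{cccc}
\hline
$r$ & logistic, $\tanh$, $\mu_1$ & $\mu_q$ with $q>1$, $q\ne2$ & $(1+\operatorname{erf})/2$\\
\hline
2 & $\eps^{-2}$ & $\eps^{-3/2}$ & $\eps^{-3/2}$\\
3 & $\eps^{-3}$ & between $\eps^{-9/4}$ and $\eps^{-5/2}$ & $\eps^{-2}$\\
4 & $\eps^{-4}$ & $\eps^{-3}$ & $\eps^{-5/2}$\\
12 & $\eps^{-12}$ & $\eps^{-9}$ & $\eps^{-13/2}$\\
\hline
\end{tabular}
\end{table}

\head{Conclusion}

We have measured the multivariate max-min operators by their number of neurons and allowed these neurons to be chosen freely. With the logistic or hyperbolic tangent activation, the exponent $1/r$ approached by the estimate of \cite{YSD} cannot be exceeded. Lighter tails allow a polynomial gain, which is not monotone in the speed of decay. For $r\ge3$ the best exponent $2/(r+1)$ occurs only at $q=2$, and on both sides of this value the exponent is at most $4/(3r)$.

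We have shown that the last bound is attained only for even $r$, and only for the function $h_*$. The exact exponent for odd $r$, the removal of the condition $N\le n^{r/2}$ for $1<q<2$, and sigmoidal functions with algebraic tails remain open.

\end{document}
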